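# Sharp thresholds for block sparse signal recovery via the block $q$-ratio sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with the sharp constant, how many Gaussian measurements are needed to recover a signal with $k\ll M$ non-zero blocks out of $M$ by minimizing the block $q$-ratio sparsity. All $q\in(0,\infty]$ are covered, including the Shannon entropy case $q=1$. For $q<2$ the method needs strictly fewer measurements than mixed $\ell_2/\ell_1$ minimization, whatever the amplitude distribution. For $q>2$ it needs more by an unbounded factor. The main tool is a formula for the smallest residual that a vector with prescribed block norms can attain under a Gaussian matrix.

## 1. Introduction

In compressive sensing, a signal $x\in\mathbb R^N$ is to be found from $m\ll N$ measurements $Ax$. In the block sparse model, $x$ consists of $M$ blocks $x[1],\dots,x[M]$ of length $d$, of which only $k$ are non-zero. With $\|z\|_{2,q}=(\sum_j\|z[j]\|_2^q)^{1/q}$, the standard convex method is
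$$\min_z\ \|z\|_{2,1}\quad\text{subject to}\quad Az=Ax.\tag{1}$$
For Gaussian $A$, fixed $d$ and $k\ll M$, it has a sharp threshold at $m=2k\ln(M/k)$ [3, 14].

Following work on scale invariant methods [11, 21], Zhou [19] proposed to solve instead
$$\min_z\ k_q(z)=\left(\frac{\|z\|_{2,1}}{\|z\|_{2,q}}\right)^{\frac q{q-1}}\quad\text{subject to}\quad Az=Ax.\tag{2}$$
The block $q$-ratio sparsity $k_q$ [10, 20] is the exponential of the Rényi entropy of the normalized block norms. The cases $q=1,\infty$ are defined as limits.

In the experiments of [19], this method outperforms the convex one, and its performance depends markedly on $q$. The available theory explains neither fact. The recovery condition of [19] excludes $q\le1$ and is more restrictive than the corresponding condition for (1). The results for related ratios in [16, 17] are also sufficient conditions, and entropy minimization is studied in [8] mainly from the algorithmic side. For non-convex $\ell_p$ minimization, see the bounds in [13] and the replica analysis in [18].

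The difficulty is that $k_q$ depends on the whole distribution of the block norms. One therefore has to know which distributions occur in $\ker A$, and Gordon's inequality [7] gives only a necessary condition. This paper makes three contributions.

1. We find the smallest value of $\|A(w+z)\|_2$ when $w$ is supported on the true blocks and $z$ ranges over the vectors off those blocks with a prescribed list of block norms (Theorem 1). This result does not depend on the objective.
2. We obtain the sharp threshold of (2) for every $q\in(0,\infty]$ (Theorems 2 and 3).
3. We compare it with the threshold of (1) (Theorem 4). With $X$ denoting the amplitude profile of $x$, the outcome is as follows.

| Range of $q$ | Threshold of (2) | Comparison with (1) |
|---|---|---|
| $0<q<1$ | $2\kappa_q(X)\,k\ln(M/k)$ | $\sup_X\kappa_q(X)<1$, and $\kappa_q(X)\sim q/2$ as $q\to0$ |
| $1\le q<2$ | $2\kappa_q(X)\,k\ln(M/k)$ | $\kappa_q(X)<1$ for every $X$, but not uniformly |
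| $q=2$ | $2\kappa_2(X)\,k\ln(M/k)$ | $\kappa_2(X)\le1$, with equality for constant $X$ |
| $2<q\le\infty$ | $2\mu^2\ln(M/\mu^2)$, where $\mu=k_q(x)^{1-1/q}$ | larger by an unbounded factor |

The closest precedents for Theorem 1 concern special lists of coefficients: equal ones in sparse regression codes [15] and in binary regression [6], and geometrically decaying ones with a greedy encoder [12]. Our construction is modelled on the concave hull in the continuous random energy model [2]. The combination of a weak second moment bound with concentration goes back to Frieze [5].

### 1.1 Organization and Notations

Section 2 defines $\kappa_q$. Section 3 analyzes the Gaussian matrix, and Section 4 proves the thresholds. Section 5 compares the choices of $q$, and Section 6 concludes.

Throughout, $d$ is fixed, $k\to\infty$ and $L=\ln(M/k)\to\infty$. The matrix $A$ has independent $N(0,1/m)$ entries. Except in Lemma 2 and Theorem 3, we assume
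$$m/(2kL)\to\alpha\in(0,\infty).$$
We write "w.h.p." for "with probability tending to one". The normalized norms are $|z|_p=k^{-1/p}\|z\|_{2,p}$ on $\mathbb R^N$ and $|y|=k^{-1/2}\|y\|_2$ on $\mathbb R^m$.

A *profile* is a non-negative, non-increasing function in $L^1\cap L^2(0,\infty)$. The profile of $z$ is the function $z^*$ whose value at $s$ is the $\lceil sk\rceil$-th largest block norm of $z$, so that $\|z^*\|_p=|z|_p$. We write $f\oplus g$ for two functions placed on disjoint domains.

The signal $x$ is deterministic, with block support $S$ of size $k$. We assume that $x^*\to X$ in $L^2(0,1)$, where $X>0$ on $(0,1)$. For the signals simulated in [19], $X$ is the decreasing quantile function of the $\chi_d$ distribution.

## 2. The block $q$-ratio sparsity of a profile

For a non-zero function $f\ge0$ put $K_q(f)=(\|f\|_1/\|f\|_q)^{q/(q-1)}$, with the entropy form at $q=1$. Then $k_q(z)=kK_q(z^*)$, and $K_q$ is non-increasing in $q$.

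For $0<q\le2$ let $\phi(t)=(t-t^q)/(q-1)$, or $\phi(t)=-t\ln t$ if $q=1$. The function $\phi$ is concave, and $\lambda(t)=\phi(t)/t$ is convex and decreasing. Moreover,
$$t-t^2\le\phi(t)\le\min\{1-t,\ Ct^{p}\},\qquad p=\min\{q,1/2\}.$$
Put $\Phi(f)=\int\phi(f)$ and $\mathcal H(f)=\Phi(f/\|f\|_1)$. Then $K_q(f)$ is a continuous increasing function of $\mathcal H(f)$, and
$$\Phi(f)=\|f\|_1^q\,\mathcal H(f)+\phi(\|f\|_1).\tag{3}$$

**Definition 1.** Let $R\ge0$, and let $v$ be a profile vanishing outside $(0,\sigma]$. A *path* is a pair $(a,r)$ of non-negative functions on $[0,\sigma]$, with $r^2$ absolutely continuous, such that
$$r(0)\ge R,\qquad (r^2)'\ge v^2-2avr,\qquad\int_0^sa^2\le\frac s\alpha\quad(0\le s\le\sigma).\tag{4}$$
Let $\rho_\alpha(R,v)$ be the infimum of $r(\sigma)$ over all paths. An arbitrary profile $v$ *cancels $R$ at level $\alpha$* if $\rho_\alpha(R,v1_{(0,\sigma]})\to0$ as $\sigma\to\infty$.

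Here the blocks are thought of as being added in decreasing order of size. The function $r$ is the norm of the residual, and $a$ is the correlation of the next block with the residual. The last condition in (4) says that correlation is paid for by the freedom to choose the blocks.

**Definition 2.** Let $0<q\le2$. A *competitor at level $\alpha$* consists of $0\le U\in L^2(0,1)$ and a profile $v$ that cancels $\|U-X\|_2$ at level $\alpha$, such that
$$K_q(U\oplus v)<K_q(X).$$
We denote by $\kappa_q(X)$ the supremum of the levels at which a competitor exists.

A competitor remains one at every lower level, and $\kappa_q(X)$ does not change when $X$ is rescaled. Adding a positive constant to $r^2$ preserves (4). We may therefore assume $r>0$ when convenient, and then $r'\ge v^2/(2r)-av$.

Put $t=t(s)=\int_0^sv^2$. For every path and every constant $T>t$,
$$\frac d{ds}\left[\frac{r^2}{T-t}+\int_0^sa^2+\ln(T-t)\right]\ge\left(a-\frac{rv}{T-t}\right)^2\ge0.\tag{5}$$
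Equality holds along the *bridge* with horizon $T$ started from radius $r_0$ at time $t_0$. Its squared radius $B$ and its cost $D$ solve $B'=1-2B/(T-t)$ and $D'=B/(T-t)^2$. With $\theta=(t-t_0)/(T-t_0)$, they are
$$B(t)=(1-\theta)^2r_0^2+(1-\theta)(t-t_0),\qquad D(t)=\frac{\theta r_0^2}{T-t_0}-\theta-\ln(1-\theta).\tag{6}$$

As an example, take $R=0$ and $v=1_{(0,\sigma]}$. The bridge of total cost $\sigma/\alpha$ is a path because $D$ is convex, and it is optimal by (5). Hence $\rho_\alpha^2=\sigma\vartheta$, where $\vartheta\in(0,1)$ solves $\vartheta-1-\ln\vartheta=\sigma/\alpha$. Gordon's inequality gives only the lower bound $\sqrt\sigma-\sigma/\sqrt\alpha$ for the corresponding residual.

**Lemma 1.**

(1) For profiles vanishing outside $(0,\sigma]$,
$$|\rho_\alpha(R,v)-\rho_\alpha(\tilde R,\tilde v)|\le|R-\tilde R|+\sqrt{\sigma/\alpha}\,\|v-\tilde v\|_2+\|v^2-\tilde v^2\|_1^{1/2}.$$

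(2) If $c>1$ and $R'^2=c^2R^2+(c^2-1)\|v\|_2^2$, then $\rho_{\alpha/c^2}(R',v)\le c\,\rho_\alpha(R,v)$.

(3) Let $0<\epsilon<1$. Suppose that $v\ge\epsilon$ on its support, which may be empty, and that $\rho_\alpha(R,v)<r_0$. Then there is a profile $u\le\epsilon$ such that $v$ followed by $u$ cancels $R$, and
$$0\le\|u\|_1-\sqrt\alpha\,r_0\le C\sqrt{\epsilon r_0},\qquad\Phi(u)\le\lambda(\epsilon)\|u\|_1+C\epsilon^p,$$
where $C=C(\alpha,q)$.

(4) Suppose that $v$ cancels $R$. Put $\eta^2=R^2+\|v\|_2^2$ and $\mathcal N(\tau)=\int\min\{v/\tau,1\}$. Then
$$\|v\|_1\ge\sqrt\alpha\,\eta,\qquad\mathcal N(\tau)\ge\frac{2\alpha}{1+4\sqrt\alpha}\ln\frac\eta\tau\quad(\tau>0).\tag{7}$$

**Proof.** Let $(a,r)$ be a path with $r>0$.

(1) Put $e(s)=|R-\tilde R|+\int_0^sa|v-\tilde v|$. Then $(r+e)'\ge v^2/(2r)-a\tilde v$. Hence $a$ and $\tilde r^2=(r+e)^2+\int_0^s|v^2-\tilde v^2|$ form a path for $(\tilde R,\tilde v)$.

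(2) Use the path given by $ca$ and $\tilde r^2=c^2r^2+(c^2-1)\int_s^\sigma v^2$.

(3) Choose a path ending at $r_0$. Continue it with equality in the differential inequality, taking $a=\alpha^{-1/2}$ and $u=\min\{\epsilon,r/\sqrt\alpha\}$. Then $r$ decreases to zero. The function $u$ equals $\epsilon$ on an interval, possibly empty, and afterwards decays like $e^{-s/(2\alpha)}$. This gives the bound on $\Phi(u)$. With $\beta(r)=\min\{1,\sqrt\alpha\,\epsilon/r\}$, we have
$$\|u\|_1=\sqrt\alpha\int_0^{r_0}\frac{dr}{1-\beta(r)/2}.$$
The integrand lies between $1$ and $1+\sqrt{\beta(r)}$, which gives the other bound.

(4) For $s'\ge s$, the derivative of $(r(s')+\int_s^{s'}av)^2$ is at least $v^2$. Thus
$$r(s)^2+\int_s^\sigma v^2\le\Big(r(\sigma)+\int_s^\sigma av\Big)^2.\tag{8}$$
Since $\int_0^sa\le s/\sqrt\alpha$ for all $s$, we have $\int af\le\|f\|_1/\sqrt\alpha$ for every non-increasing $f\ge0$. Taking $s=0$ and $\sigma\to\infty$ proves the first inequality.

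Now let $s=|\{v>\tau\}|\le\mathcal N(\tau)$. Integrating (5) over $[0,s]$ with $T=t(s)+r(s)^2$ gives
$$1+\frac s\alpha\ge\frac{R^2}T+\ln\frac T{r(s)^2}\ge\ln\frac{R^2+t(s)}{r(s)^2}.$$
Insert this in (8) and use $f=\min\{v,\tau\}$. With $y=\mathcal N(\tau)/(2\alpha)$, we obtain
$$\eta/\tau\le2\sqrt{e\alpha}\,ye^y\le e^{(1+4\sqrt\alpha)y}.\qquad\square$$

## 3. Null space analysis

We begin with two uniform estimates of a standard type.

**Lemma 2.** Suppose that $M/m\to\infty$ and $k+\ln M=o(m)$. Put $\omega=\sqrt{2\ln(M/m)/m}$. For every $\epsilon\in(0,1)$, the following hold w.h.p.

(1) For all $z$,
$$\big|\|Az\|_2-\|z\|_2\big|\le\epsilon\|z\|_2+(1+\epsilon)\,\omega\,\|z_{S^c}\|_{2,1}.$$

(2) For every unit vector $y\in\mathbb R^m$, at least $m$ blocks of $A$ have a first column $c_j$ with $\langle c_j,y\rangle\ge(1-\epsilon)\omega$.

**Proof.** Put $\ell=\ln(M/m)$.

(1) Let $\mathcal T$ be a set of unit vectors with Gaussian width $w(\mathcal T)=\mathbb E\sup_{z\in\mathcal T}\langle g,z\rangle$. Gordon's theorem ([7], see also [4, Chapter 9]) gives
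$$\sup_{z\in\mathcal T}\big|\|Az\|_2-1\big|\le\frac{w(\mathcal T)+1+u}{\sqrt m}$$
with probability at least $1-2e^{-u^2/2}$. For the unit vectors with $\|z_{S^c}\|_{2,1}\le b$, soft thresholding the blocks of $g$ at level $\tau$ yields
$$w(\mathcal T)\le\sqrt{kd}+\tau b+\big(M\,\mathbb E(\chi_d-\tau)_+^2\big)^{1/2}.$$
For $\tau=\sqrt d+(1+\epsilon/2)\sqrt{2\ell}$, the expectation is at most $2e^{-(1+\epsilon)\ell}$, so the last term is $o(\sqrt m)$. Take $u=\epsilon\sqrt m/2$ and a union bound over the integers $b\le\lceil\sqrt M\rceil$.

(2) Each half-space in question has probability $\pi\ge e^{-(1-\epsilon)\ell}$ for large $\ell$. The relative deviation inequality [1] states that, for $M$ independent samples and a class with growth function $\Pi$,
$$\mathbb P\Big\{\sup_H\frac{P(H)-\hat P(H)}{\sqrt{P(H)}}>u\Big\}\le4\,\Pi(2M)\,e^{-Mu^2/4}.$$
For half-spaces in $\mathbb R^m$ we have $\Pi(2M)=e^{O(m\ell)}$. Take $u=\sqrt\pi/2$ and note that $M\pi\ge me^{\epsilon\ell}\gg m\ell$. $\square$

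When $m\sim2\alpha kL$ we have $\omega\sim(\alpha k)^{-1/2}$, and part (1) becomes
$$\big||Az|-|z|_2\big|\le o(1)|z|_2+(1+o(1))\,|z_{S^c}|_1/\sqrt\alpha.\tag{9}$$

For $w$ supported on $S$, and $v$ the profile of some vector, let
$$F(w,v)=\min\{|A(w+z)|:\ z_S=0,\ z^*=v\}.$$

**Theorem 1.** Fix $\sigma,\epsilon>0$. W.h.p., for all $w$ supported on $S$ and all profiles $v$ of vectors with at most $\sigma k$ non-zero blocks,
$$\big|F(w,v)-\rho_\alpha(|w|_2,v)\big|\le\epsilon\,\big(|w|_2^2+\|v\|_2^2\big)^{1/2}.$$

**Proof.** By homogeneity, assume $R^2+\|v\|_2^2=1$, where $R=|w|_2$. Let $v_1\ge\dots\ge v_n>0$ be the prescribed block norms, with $n\le\sigma k$, and put $t_i=k^{-1}\sum_{l\le i}v_l^2$. In Steps 1–3 the pair $(w,v)$ is fixed, and all estimates are uniform in this pair.

*Step 1: the lower bound.* Fix $\gamma\in(0,1)$ and a finite $\gamma$-net of the unit sphere of $\mathbb R^d$. Give the index $i$ the label $\lfloor v_i/\gamma\rfloor$. Consider lists $(j_i,u_i)_{i\le n}$ of distinct blocks outside $S$ and directions in the net, such that $j_i$ increases along each run of equal labels. A list defines a vector by $z'[j_i]=v_iu_i$.

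Every $z$ in the definition of $F$ satisfies $|z-z'|_2\le C\gamma$ for some such $z'$ with the same block support. By (9), it suffices to bound $|A(w+z')|$ from below.

An initial segment of length $i$ is determined by a set of $i$ blocks together with their labels and directions. The labels sum to $O(k/\gamma)$, and $\ln\binom Mi\le iL+k$. Hence there are at most $e^{iL+O_\gamma(k)}$ initial segments of length $i$.

For a fixed list, the vectors $g_i=\sqrt m\,A[j_i]u_i$ are independent standard Gaussians. Put
$$y_i=Aw+m^{-1/2}\sum_{l\le i}v_lg_l,\qquad\xi_i=\big\langle g_i,\ y_{i-1}/\|y_{i-1}\|_2\big\rangle,$$
where a fixed unit vector is used if $y_{i-1}=0$. The $\xi_i$ are independent $N(0,1)$ variables. The Chernoff bound $\mathbb P(\chi_i^2\ge u)\le L^{i/2}e^{-(1-1/L)u/2}$ and a union bound show that w.h.p.
$$\sum_{l\le i}\xi_l^2\le2iL+\gamma m\qquad\text{for all lists and all }i.\tag{10}$$

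Let $r_i=|y_i|$ and $a_i=|\xi_i|\sqrt{k/m}$. Expanding $\|y_i\|_2^2$ gives
$$r_i^2\ge\Big(r_{i-1}-\frac{a_iv_i}k\Big)_+^2+\frac{v_i^2}k-\delta_i,\qquad\delta_i=\frac{v_i^2}k\Big[\Big(1-\frac{\|g_i\|_2^2}m\Big)_++\frac{\xi_i^2}m\Big].\tag{11}$$
By (9), (10) and summation by parts, $\sum_i\delta_i\le\gamma+o(1)$.

Define $0\le\hat a_i\le a_i$ by
$$k^{-1}\sum_{l\le i}\hat a_l^2=\Big(k^{-1}\sum_{l\le i}a_l^2-2\gamma\Big)_+.$$
By (10), the right side is at most $i/(\alpha k)$. Also $k^{-1}\sum_i(a_i-\hat a_i)^2\le2\gamma$. Let $\hat r_i$ solve (11) with equality, with $\hat a_i$ in place of $a_i$, $\delta_i=0$ and $\hat r_0=r_0$.

The map $r\mapsto((r-b)_+^2+c)^{1/2}$ is non-decreasing and 1-Lipschitz in $r$, and it is 1-Lipschitz in $b$. Its square is 1-Lipschitz in $r^2$. Therefore $r_n\ge\hat r_n-C\sqrt\gamma$.

On the $i$-th interval of length $1/k$, with local variable $s$, set $a=\hat a_i$ and $r^2=(\hat r_{i-1}-\hat a_iv_is)_+^2+v_i^2s$. This is a path, so $\hat r_n\ge\rho_\alpha(r_0,v)$. Since $r_0=R+o(1)$, we conclude that w.h.p.
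$$F(w,v)\ge\rho_\alpha(R,v)-C\sqrt\gamma.$$

*Step 2: a chain of bridges.* Start from index $i_0=0$ and radius $R$. Given $i_{l-1}<n$ and the current radius, let $T_l$ be the least horizon $T>t_n$ for which the bridge started at time $t_{i_{l-1}}$ satisfies
$$D(t_i)\le\frac{i-i_{l-1}}{\alpha k}\qquad\text{for all }i>i_{l-1}.\tag{12}$$
By (6), the costs decrease continuously to zero as $T$ grows, and $D(t_n)\to\infty$ as $T\downarrow t_n$. So $T_l$ exists, and equality holds in (12) at some index $i_l$. Follow the bridge up to $t_{i_l}$, call its squared radius there $B_l$, and repeat until $i_l=n$. The old horizon still satisfies (12) at the next stage, so $T_{l+1}\le T_l$.

We claim that the last $B_l$ is at most $\rho_\alpha(R,v)^2$. Take any path, and put
$$s_l=i_l/k,\qquad\Delta_l=r(s_l)^2-B_l,\qquad E_l=\frac{s_l}\alpha-\int_0^{s_l}a^2\ge0,$$
with $B_0=R^2$. Comparing (5) with its equality case gives
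$$\frac{\Delta_l}{T_l-t_{i_l}}-E_l\ge\frac{\Delta_{l-1}}{T_l-t_{i_{l-1}}}-E_{l-1}.$$
We have $\Delta_0\ge0=E_0$, and the horizons do not increase. By induction, $\Delta_l\ge(T_l-t_{i_l})E_l\ge0$, which proves the claim.

*Step 3: realizing the bridges.* Assign to each index $i$ its own set of $n_0=\lfloor(M-k)/(\sigma k)\rfloor=e^{L-O(1)}$ blocks outside $S$. Only the first columns of these blocks are used.

Consider one stage, with index set $I$ and initial radius $r$. Shift time so that the stage starts at $0$, and call the horizon $T$. For $J\subseteq I$, put $t_J=k^{-1}\sum_{i\in J}v_i^2$. Since $v$ is non-increasing and $D$ is increasing, (12) implies
$$D_J:=\tfrac m2D(t_J)\le(1+o(1))\,|J|L\qquad\text{for every }J\subseteq I.\tag{13}$$

Fix $y$ with $|y|=r$. We show that, with probability at least $e^{-o(|I|L)}$, one can select a column $g_i/\sqrt m$ for each $i\in I$ so that
$$\Big|\,\big|y+m^{-1/2}\textstyle\sum_{i\in I}v_ig_i\big|-\sqrt{B(t_I)}\,\Big|\le3\sqrt{t_I/m}.\tag{14}$$

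Let $\mathsf Q$ be the standard Gaussian law of $(g_i)_{i\in I}$. Let $\mathsf P$ be its conditional law given
$$\sqrt{m/k}\,y+k^{-1/2}\sum_{i\in I}v_ig_i+\sqrt{T-t_I}\,g_0=0,$$
where $g_0$ is a further standard Gaussian vector.

The density $p_J$ of $(g_i)_{i\in J}$ under $\mathsf P$, relative to $\mathsf Q$, depends only on $(kt_J)^{-1/2}\sum_{i\in J}v_ig_i$. Under $\mathsf P$, this vector has the form $\nu+\sqrt{1-\theta}\,G$. Here $G$ is standard Gaussian, $\theta=t_J/T$ and $\|\nu\|_2^2=m\theta r^2/T$. By (6),
$$\ln p_J=D_J+\sqrt{1-\theta}\,\langle\nu,G\rangle-\tfrac\theta2\big(\|G\|_2^2-m\big),\qquad D_J\ge\tfrac12\|\nu\|_2^2+\tfrac m4\theta^2.$$
We use the Gaussian tail bound and the inequality $\mathbb P(\chi_m^2\le m-2\sqrt{mu})\le e^{-u}$ from [9]. They show that $\ln p_J\le D_J+4\sqrt{D_Ju}$ outside an event of $\mathsf P$-probability $2e^{-u}$.

Take $u=|I|+3$. By (13), with $\mathsf P$-probability at least $3/4$,
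$$p_J\le\bar p_J:=e^{|J|L+o(|I|L)}\qquad\text{for all }J\subseteq I.\tag{15}$$
Under $\mathsf P$, the norm in (14) has second moment $B(t_I)$. Its variance is at most $t_I/m$ by the Gaussian Poincaré inequality. Thus the event $\mathcal E$ that (14) and (15) both hold has $\mathsf P(\mathcal E)\ge1/2$.

Let $Z$ be the average of $p_I1_{\mathcal E}$ over the $n_0^{|I|}$ selections of columns. Then $\mathbb EZ\ge1/2$. The proportion of pairs of selections that agree exactly on $J$ is at most $n_0^{-|J|}$. Conditioning on the common columns shows that each such pair contributes at most
$$\mathbb E_{\mathsf Q}\big[p_J^21\{p_J\le\bar p_J\}\big]\le\bar p_J.$$
Therefore $\mathbb EZ^2\le\sum_Jn_0^{-|J|}\bar p_J\le e^{o(|I|L)}$, and
$$\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-o(|I|L)},$$
as asserted.

Apply this stage by stage, starting from $Aw$. Before each stage, rescale the residual to its nominal radius. The accumulated error is at most $o(1)+3\sum_I\sqrt{t_I/m}\le o(1)+3\sqrt{n/m}=o(1)$. The stages use independent columns, so Step 2 gives
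$$\mathbb P\{F(w,v)\le\rho_\alpha(R,v)+o(1)\}\ge e^{-o(m)}.$$

*Step 4: concentration.* The quantity $F(w,v)$ is an $m^{-1/2}$-Lipschitz function of $\sqrt m\,A$. Hence it deviates from its mean by more than $u$ with probability at most $2e^{-mu^2/2}$. Steps 1 and 3 now force $\mathbb EF(w,v)=\rho_\alpha(R,v)+o(1)$.

The normalized pairs $(w,v)$ have a $\gamma$-net of size $e^{O_\gamma(k)}=e^{o(m)}$. A union bound proves the theorem on this net. It extends to all pairs by (9) and Lemma 1(1). $\square$

## 4. Recovery analysis

### 4.1 The case $0<q\le2$

Small perturbations of the signal need a separate argument. Put $W=1-\|X\|_1X^{q-1}/\|X\|_q^q$ on $(0,1)$ if $q>1$, and $W=0$ if $q\le1$.

**Lemma 3.** We have $\|W\|_2<1$ and $\|W\|_2^2\le\kappa_q(X)$. Moreover, for every $\beta>\|W\|_2$ there is $\delta>0$ with the following property. Let $Y,U\ge0$ be functions on $(0,1)$ and let $v$ be a profile, with
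$$\|Y-X\|_2\le\delta,\qquad\|U-Y\|_2^2+\|v\|_2^2\le\eta^2,\qquad\|v\|_1\ge\beta\eta$$
for some $0<\eta\le\delta$. Then $K_q(U\oplus v)>K_q(Y)$.

**Proof.** Write $g=U-Y$ and $b=\|v\|_1$.

Let $q>1$, and put $m_s=\int X^s$. Log-convexity gives $m_1m_{2q-2}\le m_qm_{q-1}$. Hence $\|W\|_2^2\le1-m_1m_{q-1}/m_q<1$.

Put $\mu=\|X\|_1/\|X\|_q$ and $U_t=(X-tW)_+$. As $t\downarrow0$,
$$\|U_t\|_1-\mu\|U_t\|_q=-t\|W\|_2^2+o(t),\qquad\|U_t-X\|_2=t\|W\|_2+o(t).$$
By Lemma 1(3), this distance is cancelled by a profile of mass $\sqrt\alpha\,t\|W\|_2+o(t)$. This gives a competitor whenever $\alpha<\|W\|_2^2$.

For the last assertion, we use $U^q\le Y^q+qY^{q-1}g+|g|^q$ and $\int v^q\le b^{2-q}\eta^{2q-2}\le b(\eta/\beta)^{q-1}$. They yield
$$\|U\oplus v\|_1-\frac{\|Y\|_1}{\|Y\|_q}\|U\oplus v\|_q\ge b-\|W_Y\|_2\,\eta-Cb\,\eta^{q-1},$$
where $W_Y$ is defined as $W$ with $Y$ in place of $X$. The right side is positive for small $\delta$.

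Now let $q\le1$, so that only the last assertion needs proof. Normalize $\|Y\|_1=1$. If $K_q(U\oplus v)\le K_q(Y)$, then (3) gives
$$\Phi(U)+\Phi(v)-\Phi(Y)\le Cb.\tag{16}$$
Put $\tau=\eta/\beta$. By Jensen's inequality, $\Phi(v)\ge b\lambda(\|v\|_2^2/b)\ge b\lambda(\tau)$. For small $\epsilon$ and $\tau$, concavity bounds $\phi(Y)-\phi(U)$ from above as follows:

- by $(1+U)g$ where $g\ge0$;
- by $\lambda(\epsilon)|g|$ where $g<0$ and $Y\ge\epsilon$;
- by $\phi(|g|)\le\lambda(\tau)(|g|+\tau)$ where $g<0$ and $Y<\epsilon$.

Since $X>0$, the set $\{Y<\epsilon\}$ has arbitrarily small measure when $\epsilon$ and $\delta$ are small. We can therefore make the third case contribute at most $b\lambda(\tau)/2$. The left side of (16) is then at least $b(\lambda(\tau)/2-C_\epsilon)$. Since $\lambda(0+)=\infty$, this contradicts (16) for small $\delta$. $\square$

**Theorem 2.** Let $0<q\le2$.

(1) If $\alpha<\kappa_q(X)$, then w.h.p. $x$ is not a solution of (2).

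(2) If $\alpha>\kappa_q(X)$, then w.h.p. $x$ is the unique solution of (2).

**Proof.** Order the blocks of $S$ by decreasing $\|x[j]\|_2$, and identify them with consecutive intervals of length $1/k$ in $(0,1)$.

(1) Let $(U,v)$ be a competitor at level $\alpha$. Rescale the blocks of $x$ so that their norms become the averages of $U$ over these intervals. Call the result $x+w$. Then $|w|_2\to\|U-X\|_2$.

Fix a small $\epsilon$ and then a large integer $\sigma$. By Theorem 1 and Lemma 1(1), w.h.p. there is $z_1$, vanishing on $S$, with $|A(w+z_1)|\le\epsilon$, whose profile consists of the averages of $v1_{(0,\sigma]}$ over intervals of length $1/k$.

We remove the residual $y=A(w+z_1)$ greedily. Since $m\gg k$, Lemma 2(2) provides a column $c_j$, outside $S$ and the block support of $z_1$, with $\langle c_j,y\rangle\le-(1-o(1))|y|/\sqrt\alpha$. Adding $(|y|/\sqrt\alpha)\,c_j$ multiplies $|y|^2$ by at most $1-1/(2\alpha k)$.

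Repeating this indefinitely gives $z_2$ with $A(w+z_1+z_2)=0$. Summing the geometric series gives $|z_2|_1\le C\epsilon$ and $|z_2|_p^p\le C\epsilon^p$, and hence $\Phi(z_2^*)\le C\epsilon^p$.

Thus $z=x+w+z_1+z_2$ is feasible. Up to arbitrarily small errors, $\|z^*\|_1$ equals $\|U\oplus v\|_1$ and $\Phi(z^*)$ is at most $\Phi(U\oplus v)$. By (3), and since $K_q(x^*)\to K_q(X)$, we get $k_q(z)<k_q(x)$.

(2) Choose $\alpha'=\alpha/c^2\in(\kappa_q(X),\alpha)$. We work on the events of (9) and Theorem 1, the latter with $\sigma=1/\epsilon$ for a small $\epsilon$ fixed at the end. Suppose that $z=x+h$ is feasible, $h\ne0$ and $k_q(z)\le k_q(x)$. We construct a competitor at level $\alpha'$, which is impossible.

Let $U$ list the block norms of $z_S$, and put $v=(h_{S^c})^*$, $R=|h_S|_2$ and $\eta=|h|_2$. Then $\|U-x^*\|_2\le R$, and (9) gives $\|v\|_1\ge(\sqrt\alpha-o(1))\eta$. Since $\alpha>\|W\|_2^2$, Lemma 3 shows that $\eta\ge\delta$ for a fixed $\delta>0$. Together with $K_2(z^*)\le K_q(z^*)\le C$, this yields
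$$\eta\le C|z|_1,\qquad|z|_1\le C|z|_2,\qquad|z|_2\le C\eta.$$
Rescale all vectors and $X$ so that $|z|_1=1$. Then $\eta$, $|z|_2$ and $K_q(z^*)$ lie between positive constants, $\Phi(z^*)$ is bounded, and $\|x^*-X\|_2$ is still $o(1)$.

Write $h_{S^c}=z_1+z_2$, where $z_1$ consists of the blocks of norm greater than $\epsilon$. There are at most $k/\epsilon$ of them. Put $b=|z_2|_1$ and $\zeta=\sqrt{\epsilon b}+\epsilon$. Then
$$|z_2|_2\le\sqrt{\epsilon b},\qquad b\lambda(\epsilon)\le\Phi(z_2^*)\le\Phi(z^*)+|z|_2^2\le C.$$
In particular, $\zeta\lambda(\epsilon)\le\sqrt{C\phi(\epsilon)}+\phi(\epsilon)\to0$ as $\epsilon\to0$.

Since $A(h_S+z_1)=-Az_2$, Theorem 1 and (9) give $\rho_\alpha(R,z_1^*)\le b/\sqrt\alpha+C\zeta$. We also have $R^2+|z_1|_2^2\ge\eta^2-\epsilon$. By Lemma 1(2), there is therefore $c_1>0$, independent of small $\epsilon$, such that
$$\rho_{\alpha'}(R+c_1,z_1^*)<b/\sqrt{\alpha'}+C\zeta.$$
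Lemma 1(3) extends $z_1^*$ to a profile $v'$ that cancels $R+c_1$ at level $\alpha'$ and satisfies
$$\|v'\|_1=\|v\|_1+O(\zeta),\qquad\Phi(v')\le\Phi(v)+C\zeta\lambda(\epsilon)+C\epsilon^p.\tag{17}$$

It remains to use the slack $c_1$. Choose a set of measure $\pi\le1/2$ on which $U\le2$, and raise $U$ to a height $H>2$ on it. Call the result $U'$. If $q\ne1$, this changes $\ln K_q(U\oplus v)$ by
$$\pi\left[\frac{qH-H^q/\|z^*\|_q^q}{q-1}+O(1)\right]+O_H(\pi^2).$$
If $q=1$, the bracket is $-H\ln H+O(H)$. In every case the bracket tends to $-\infty$ as $H\to\infty$.

We can thus fix $H$ and $\pi$, independently of $\epsilon$, so that the change is at most $-\pi$ and $H\sqrt\pi\le c_1/2$. For large $k$, the profile $v'$ then cancels $\|U'-X\|_2$. For small $\epsilon$, (3) and (17) give $K_q(U'\oplus v')<K_q(X)$. This is a competitor at level $\alpha'$. $\square$

### 4.2 The case $2<q\le\infty$

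Put $\mu=\|x\|_{2,1}/\|x\|_{2,q}=k_q(x)^{1-1/q}$. Convergence of $x^*$ in $L^2$ implies $\|x\|_{2,q}=o(\sqrt k)$, so $\mu^2/k\to\infty$. If $|x|_q$ stays bounded, then $\mu^2$ has order $k^{2-2/q}$.

**Theorem 3.** Let $2<q\le\infty$. Suppose that $M/\mu^2\to\infty$ and $m/(2\mu^2\ln(M/\mu^2))\to c\in(0,\infty)$.

(1) If $c<1$, then w.h.p. $x$ is not a solution of (2).

(2) If $c>1$, then w.h.p. $x$ is the unique solution of (2).

**Proof.** Lemma 2 applies, with $1/\omega\sim\sqrt c\,\mu$.

(1) By Lemma 2(2) and separation, the convex hull of the columns $c_j$, $j\ge2$, contains the ball of radius $(1-o(1))\omega$ about the origin. Expanding $c_1$ in these columns gives $h\in\ker A$ with $\|h\|_{2,q}\ge1$ and $\|h\|_{2,1}\le(\sqrt c+o(1))\mu$. Hence $k_q(x+th)\to k_q(h)<k_q(x)$ as $t\to\infty$.

(2) For $0\ne h\in\ker A$, Lemma 2(1) gives
$$\|x+h\|_{2,1}\ge\|x\|_{2,1}+\big((\sqrt c-o(1))\mu-\sqrt k\big)\|h\|_2>\mu\big(\|x\|_{2,q}+\|h\|_2\big)\ge\mu\|x+h\|_{2,q}.\qquad\square$$

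## 5. Different choices of $q$

In our normalization, the threshold of the convex problem (1) is $\alpha=1$. To compare $\kappa_q$ with it, we use the minimax concave penalties $\psi_\tau(t)=\int_0^t(\tau-u)_+\,du$. They satisfy
$$\tfrac\tau2\min\{t,\tau\}\le\psi_\tau(t)\le\tau\min\{t,\tau\},\qquad\psi_\tau(t)\ge\tau t-\tfrac12t^2,$$
and the last inequality is an equality for $t\le\tau$. For $0<q<2$, comparing second derivatives shows that, for a constant $c_q$,
$$\phi(t)=c_qt+q(2-q)\int_0^\infty\tau^{q-3}\big[\psi_\tau(t)-\tau t\,1\{\tau>1\}\big]\,d\tau.\tag{18}$$

**Lemma 4.** Let $f=U\oplus v\ge0$, and suppose that $\|v\|_1^2\ge\|U-X\|_2^2+\|v\|_2^2$. Put $c=\|f\|_1/\|X\|_1$. Then $K_2(f)\ge K_2(X)$, and
$$\int\psi_\tau(f)\ge\int\psi_\tau(cX)\qquad\text{for all }\tau>0.$$

**Proof.** Let $\varphi,\varphi'\in[0,\pi/2]$ be the angles in $L^2$ between $f$ and the functions $1_{(0,1)}$ and $X$, respectively. The hypothesis gives $\|f\|_1\ge\langle f,1_{(0,1)}\rangle+\|f-X\|_2$. Hence
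$$\frac{\|f\|_1}{\|f\|_2}\ge\cos\varphi+\sin\varphi'\ge\cos(\varphi-\varphi')\ge\frac{\|X\|_1}{\|X\|_2},$$
where the last step is the triangle inequality for angles. This proves the first assertion.

The hypothesis also gives $c\ge1$. Put
$$\bar X=\min\{X,\tau/c\},\qquad\bar U=(\bar X+U-X)_+,\qquad\bar f=\bar U\oplus v\le f.$$
Since $|\bar U-\bar X|\le|U-X|$, the first assertion applies to $\bar f$ and $\bar X$. Moreover,
$$\|\bar f\|_1-\|\bar X\|_1\ge(c-1)\|X\|_1\ge(c-1)\|\bar X\|_1,$$
so $\theta=c\|\bar X\|_1/\|\bar f\|_1\le1$. Therefore
$$\int\psi_\tau(f)\ge\int\psi_\tau(\theta\bar f)\ge\tau\theta\|\bar f\|_1-\tfrac12\theta^2\|\bar f\|_2^2\ge\tau c\|\bar X\|_1-\tfrac12c^2\|\bar X\|_2^2=\int\psi_\tau(cX).\qquad\square$$

**Theorem 4.**

(1) For every $X$ and every $0<q<2$, we have $0<\kappa_q(X)<1$. For $q=2$, we have $0<\kappa_2(X)\le1$, with equality when $X$ is constant.

(2) For $0<q\le2$, we have $\sup_X\kappa_q(X)<1$ if and only if $q<1$.

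(3) For every $X$, we have $\kappa_q(X)/q\to1/2$ as $q\to0$.

**Proof.** For a competitor $(U,v)$, write $b=\|v\|_1>0$ and $\eta^2=\|U-X\|_2^2+\|v\|_2^2$.

*Upper bounds in (1) and (2).* The bound $\kappa_2\le1$ follows from (7) and Lemma 4.

Let $q<2$, and suppose that there is a competitor at level $\alpha=1/(1+\epsilon)$, where $0<\epsilon<1$. Stretch $v$ to $v^+(s)=v(s/(1+\epsilon))$. By (7), the function $f=U\oplus v^+$ satisfies the hypothesis of Lemma 4. Rescale so that $\|f\|_1=1$.

There is an absolute constant $c_0\in(0,1)$ such that $\mathcal N(\tau)\ge2$ for $\tau\le c_0b$. If $b\le4\eta$, this follows from (7). If $b>4\eta$, it follows from $\tau\mathcal N(\tau)\ge b-\eta^2/(4\tau)$ at $\tau=b/4$ and the monotonicity of $\mathcal N$.

For these $\tau$, the two sides in Lemma 4 differ by at least $\tau^2(\mathcal N(\tau)-1)/2\ge\tau^2\mathcal N(\tau)/4$. Integrating with (18) gives
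$$\Phi(f)-\mathcal H(X)\ge\frac{q(2-q)}4\,G,\qquad G:=\int_0^{c_0b}\tau^{q-1}\mathcal N(\tau)\,d\tau\ge\frac2q(c_0b)^q.\tag{19}$$
Here $G$ is finite because $\Phi(v)$ is.

On the other hand, $\Phi(f)=\Phi(U\oplus v)+\epsilon\Phi(v)$. The competitor has mass $1-\epsilon b$, so (3) gives $\Phi(U\oplus v)\le\mathcal H(X)+C\epsilon b$. By (18) and $\mathcal N(\tau)\le b/\tau$,
$$\Phi(v)\le C\Big(b+G+b\int_{c_0b}^1\tau^{q-2}\,d\tau\Big).$$
For small $\epsilon$, these bounds and (19) imply
$$b^{q-1}\le C\epsilon\Big(1+\int_{c_0b}^1\tau^{q-2}\,d\tau\Big).\tag{20}$$

If $q<1$, then $|\mathcal H(X)|\le1/(1-q)$, so all the constants are independent of $X$. The right side of (20) is then at most $C\epsilon b^{q-1}$, which is impossible for $\epsilon<\epsilon_0(q)$.

If $1\le q<2$, then (20) forces $b\to0$ as $\epsilon\to0$. Since $\eta\le2b$ and $\|X\|_1\ge1-4b$, also $\eta/\|X\|_1\to0$. For small $\epsilon$, this contradicts Lemma 3 with a fixed $\beta\in(\|W\|_2,1)$.

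*Lower bounds.* The profile $v(s)=R\,\alpha^{-1/2}e^{-s/(2\alpha)}$ cancels $R$, along the path $a=\alpha^{-1/2}$, $r=\sqrt\alpha\,v$. It has $K_q(v)=2\alpha\,q^{1/(q-1)}$, where the power is read as $e$ at $q=1$. Taking $U=0$ gives
$$\kappa_q(X)\ge\tfrac12\,q^{1/(1-q)}K_q(X)>0.\tag{21}$$

Let $1\le q\le2$ and $\sqrt\alpha<1-\pi<1$. By Lemma 1(3), some profile $v$ with $\|v\|_1<1-\pi$ cancels $1$. Take $U=H1_{(0,\pi)}$ and $X=U+1_{(\pi,1)}$. For a fixed $g$, as $H\to\infty$,
$$\ln K_q(U\oplus g)=\ln\pi+(1+o(1))\,c_H\|g\|_1,$$
where $c_H=q/((q-1)\pi H)$ if $q>1$, and $c_H=\ln H/(\pi H)$ if $q=1$. So $(U,v)$ is a competitor for large $H$. Hence $\sup_X\kappa_q(X)=1$.

For $q=2$ and $X=1$, take $U=1+H1_{(0,\pi)}$, and cancel $H\sqrt\pi$ by Lemma 1(3). As $H\to\infty$, this gives $K_2(U\oplus v)^{1/2}\le\sqrt\pi+\sqrt\alpha+o(1)$. Hence $\kappa_2(1)=1$.

*Proof of (3).* Since $K_q(X)\to1$ as $q\to0$, (21) gives the lower bound.

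Fix $\epsilon>0$, normalize $\|X\|_1=1$, and suppose that there is a competitor at level $\alpha=(1+\epsilon)q/2$. For small $q$, (7) gives
$$\int v^q=q(1-q)\int_0^\infty\tau^{q-1}\mathcal N(\tau)\,d\tau\ge\frac{2\alpha(1-q)}{q(1+4\sqrt\alpha)}\,\eta^q\ge\Big(1+\frac\epsilon2\Big)\eta^q.\tag{22}$$
We have $\int X^q\le1$ and $\int X^q-\int U^q\le\min\{1,\eta^q\}$. The inequality $K_q(U\oplus v)<K_q(X)$ therefore implies
$$\int v^q\le(1+\eta+b)^q-1+\min\{1,\eta^q\}.\tag{23}$$

If $b\le2\eta$, the right side of (23) is at most $\max\{4^q,1+3q\}\,\eta^q$. This contradicts (22) for small $q$.

If $b>2\eta$, the right side is at most $(2^q+1)b^q$. Hölder's inequality gives $\int v^q\ge b^{2-q}\eta^{2q-2}\ge4^{1-q}b^q$, which is again a contradiction for small $q$. $\square$

**Remark.** The strict gain for $q<2$ cannot be obtained from Gordon's inequality, which corresponds to the first bound in (7). At any level $\alpha<1$, that bound allows a null vector with fewer than $k$ non-zero blocks, all of equal norm. Such a vector would defeat (2) for constant $X$ and every $q$. It is ruled out by the second bound in (7).

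## 6. Conclusion

We found the sharp Gaussian threshold of block $q$-ratio sparsity minimization for every $q\in(0,\infty]$, using a formula for the smallest residual attainable with prescribed block norms. Two values of $q$ are critical. Below $q=2$, the method beats mixed $\ell_2/\ell_1$ minimization for every amplitude profile. Below $q=1$, the gain is uniform over profiles, and for small $q$ the threshold is close to $qk\ln(M/k)$. The loss for $q>2$ is consistent with the weaker performance of $q=4$ and $q=\infty$ reported in [19].

The results concern global minimizers, noiseless measurements, fixed block length and $k/M\to0$. They do not give the threshold of a local solver such as the convex-concave procedure. For general $q$, the constant $\kappa_q(X)$ is given by a variational problem rather than in closed form.
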